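# Multi-Hop Hypothesis Testing with a Markov Null: A Strong Converse for Every Alternative over Noiseless Links and Exact Exponents Against Independence over Noisy Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hypothesis testing on finite alphabets over a multi-hop line or rooted tree, assuming that the observations are Markov along the network under the null hypothesis. For noiseless links we prove a strong converse for every alternative, with no positivity assumption, and we determine how the rate-exponent region depends on the type-I error levels. The multi-hop strong converses of Cao, Zhou and Tan and of Hamad, Wigger and Sarkiss cover only testing against independence. Our proof needs no formula for the region. It uses the Kahn–Kalai–Linial theorem to turn a code that succeeds with constant probability into a reliable one. For discrete memoryless links and product alternatives, we find the exact exponents in single-letter form and prove an exponentially strong converse. Null hypotheses that are not Markov remain open.

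## I. Introduction

Ahlswede and Csiszár [1] asked how well a detector can test the joint law of two sequences when it observes one and receives a rate-limited description of the other. For testing against independence they found the best type-II error exponent in single-letter form. For general hypotheses they obtained only a multi-letter expression, but they still proved a strong converse. If the alternative has positive transition probabilities, the exponent is the same for every type-I error level $\varepsilon<1$.

Later work added terminals and noise. Han [2] compressed both sequences, and [3], [4] served several detectors from one encoder. In [5], [6] a discrete memoryless channel (DMC) replaces the bit pipe. Salehkalaibar, Wigger and Wang [7] introduced the two-hop network, in which a relay makes its own decision and also passes a message on. For testing a Markov null against independence, they showed that the exponents of the two hops add up at the receiver. Cao, Zhou and Tan [8] proved a strong converse for this problem when the two type-I error levels satisfy $\varepsilon_1+\varepsilon_2\ne1$. Hamad, Wigger and Sarkiss [9] extended it to any number of hops and all error levels.

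These multi-hop converses pass through the single-letter formula, so they are tied to testing against independence. They also assume noiseless links. We keep the Markov null and remove each of these two restrictions in turn.

1. **Noiseless links, arbitrary alternative.** Theorem 2 expresses the region at any error levels through finitely many vanishing-error regions. In particular, the region does not grow while the levels sum to less than one. For two hops it can change only at $\varepsilon_1+\varepsilon_2=1$, and the jump there can be arbitrarily large.

2. **Noisy links, product alternative.** Theorem 6 gives the optimal exponents by a single-letter recursion. Each link must carry a description and also protect a warning that its sender has rejected the null. As a result, the exponents need not add up along the network.

*Notation.* Alphabets are finite and logarithms are natural. Bold letters denote blocks, $d_H$ is Hamming distance, and $[n]=\{1,\dots,n\}$. A terminal *accepts* when it decides for the null hypothesis.

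## II. Problem Formulation and Existing Results

### A. Problem Formulation

Terminals $0,\dots,K$ are the vertices of a tree rooted at $0$, and $\pi(k)$ is the parent of $k$. The $K$-hop network is the line $\pi(k)=k-1$. Terminal $k$ observes $\mathbf Y_k\in\mathcal Y_k^n$. The $n$ tuples of observations are i.i.d. with law $P$ under $\mathrm H_0$ and with law $Q$ under $\mathrm H_1$. Throughout, we assume that

$$P=P_{Y_0}\prod_{k=1}^K P_{Y_k|Y_{\pi(k)}} \tag{1}$$

and that $Y_0$ is not constant under $P$. The rows of these kernels at letters of probability zero are fixed arbitrarily.

**Definition 1.** Terminal $k$ receives $\mathbf V_k$ from its parent, and $\mathbf V_0$ is empty. A *code* of length $n$ specifies the transmissions of each terminal $k$ as functions of $(\mathbf V_k,\mathbf Y_k)$. For $k\ge1$ it also specifies a decision $g_k(\mathbf V_k,\mathbf Y_k)\in\{\mathrm H_0,\mathrm H_1\}$. We consider two kinds of links.

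- *Noiseless links.* Each of finitely many links $\ell$ carries a message in $[N_\ell]$ from one terminal to a nonempty set of its children. Every $k\ge1$ is reached by some link, and $\mathbf V_k$ is the tuple of messages that reach it.
- *Noisy links.* Terminal $\pi(k)$ sends a word $\mathbf X_k$ of length $n_k=\lceil\kappa_kn\rceil$ over a DMC $W_k$, whose output is $\mathbf V_k$. Here $\kappa_k>0$. The channels act independently and in the same way under both hypotheses.

The type-I error $\alpha_k$ is the probability under $\mathrm H_0$ that terminal $k$ rejects. The type-II error $\beta_k$ is the probability under $\mathrm H_1$ that it accepts.

**Definition 2.** For noiseless links and $\varepsilon\in[0,1]^K$, a nonnegative tuple $(R,E)$ is *$\varepsilon$-achievable* if some sequence of codes satisfies, for all $\ell$ and $k$,

$$\limsup_{n}\tfrac1n\log N_\ell\le R_\ell,\qquad \liminf_n -\tfrac1n\log\beta_k\ge E_k,\qquad \limsup_n\alpha_k\le\varepsilon_k. \tag{2}$$

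The closure of the set of these tuples is $\mathcal R(\varepsilon)$. For noisy links, the exponent region $\mathcal E(\varepsilon)$ is defined by the last two conditions.

For $J\subseteq[K]$, let $\mathcal R_J$ be the region with $\varepsilon_k=0$ for $k\in J$ and $\varepsilon_k=1$ otherwise. This is the vanishing-error region when only the terminals in $J$ have to decide. It shrinks as $J$ grows.

The errors of a terminal depend only on the observations along its path from the root. The regions therefore depend only on the laws along such paths. In particular, the factorization (1) places no restriction on them in a network with one encoder and many detectors, as in [3], [4].

### B. Existing Results

Define

$$\eta_k(r):=\max\{I(U;Y_k): U-Y_{\pi(k)}-Y_k,\ I(U;Y_{\pi(k)})\le r\},$$

computed under $P$. This function is concave and nondecreasing, and $0\le\eta_k(r)\le r$. Hence it is $1$-Lipschitz. It also tensorizes [1]: for i.i.d. observations under $P$ and any $F$ with $F-\mathbf Y_{\pi(k)}-\mathbf Y_k$,

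$$I(F;\mathbf Y_k)\le n\,\eta_k\big(\tfrac1nI(F;\mathbf Y_{\pi(k)})\big). \tag{3}$$

**Theorem 1** ([7]–[9]). *Consider a $K$-hop network with one noiseless link per hop and $Q=\prod_kP_{Y_k}$. For every $\varepsilon\in[0,1)^K$, the region $\mathcal R(\varepsilon)$ consists of the tuples with $E_k\le\sum_{j\le k}\eta_j(R_j)$ for all $k$.*

For the same alternative and a single noisy hop of capacity $C$, the optimal exponent is $\eta_1(\kappa_1C)$ [5], and the strong converse holds [10].

## III. Strong Converse Theorems

### A. Arbitrary alternatives over noiseless links

**Theorem 2.** *Let the links be noiseless, let $P$ satisfy (1), and let $Q$ be arbitrary. For every $\varepsilon\in[0,1]^K$,*

$$\mathcal R(\varepsilon)=\bigcup_{\sigma}\ \bigcap_{J:\,\sigma(J)>0}\mathcal R_J, \tag{4}$$

*where the union is over the probability distributions $\sigma$ on subsets of $[K]$ such that*

$$\sum_{J\not\ni k}\sigma(J)\le\varepsilon_k\quad\text{for every }k. \tag{5}$$

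The converse is proved in Section IV and achievability in Appendix A.

**Corollary 3.** *In the setting of Theorem 2, $\mathcal R(\varepsilon)=\mathcal R(0)$ whenever $\sum_k\varepsilon_k<1$. For $K=2$ and $\varepsilon\in[0,1)^2$,*

$$\mathcal R(\varepsilon_1,\varepsilon_2)=\begin{cases}\mathcal R_{\{1,2\}},&\varepsilon_1+\varepsilon_2<1,\\ \mathcal R_{\{1\}}\cap\mathcal R_{\{2\}},&\varepsilon_1+\varepsilon_2\ge1.\end{cases}$$

*Proof.* Condition (5) gives $\sigma([K])\ge1-\sum_k\varepsilon_k$, which proves the first claim. If $\varepsilon_k<1$, some $J\ni k$ has positive mass, so $\mathcal R(\varepsilon)\subseteq\mathcal R_{\{k\}}$. If $\varepsilon_1+\varepsilon_2\ge1$, the choice $\sigma(\{1\})=1-\varepsilon_1$, $\sigma(\{2\})=\varepsilon_1$ satisfies (5). ∎

We add three comments.

First, Theorem 2 does not compute the regions $\mathcal R_J$, for which no general single-letter formula is known even with one hop. In this respect it is the network counterpart of the general strong converse in [1]. It also drops the positivity assumption made there.

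Second, the threshold $\varepsilon_1+\varepsilon_2=1$ appears in [3] and [8]. By Theorem 1, nothing happens at this threshold in the problem of [8]. For other alternatives it matters.

**Proposition 4.** *For every $L$ there is a noiseless two-hop problem, with Markov $P$ and full-support $Q$, that has the following property. At $R_1=R_2=E_1=\log2$, the largest $E_2$ is at most $\log2$ when $\varepsilon_1+\varepsilon_2<1$, and at least $L$ when $\varepsilon_1+\varepsilon_2\ge1$.*

Third, for full-support alternatives the converse is exponentially strong.

**Proposition 5.** *In the setting of Theorem 2, let $Q$ have full support and let $(R,E)\notin\mathcal R_J$. There is $\gamma>0$ with the following property. For every sequence of codes meeting the first two conditions in (2), the null probability that all terminals in $J$ accept is at most $e^{-\gamma n}$ for all large $n$.*

The two propositions are proved in Appendices C and D.

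### B. Product alternatives over noisy links

Let $Q=\prod_kQ_{Y_k}$ with $D_k:=D(P_{Y_k}\|Q_{Y_k})<\infty$. Testing against independence is the case $D_k=0$. Let $C_k$ be the capacity of $W_k$. For $0\le r\le\kappa_kC_k$, define

$$d_k(r):=\sup\Big\{\kappa_k\,\mathbb E\big[D\big(W_k(\cdot|X)\,\|\,W_k(\cdot|T)\big)\big]-r\ :\ \kappa_kI(X;V|T)\ge r\Big\}.$$

The supremum, which may be infinite, is over joint laws of two input letters $(T,X)$, and $V$ is the output of $W_k$ for input $X$. This is the red-alert exponent of unequal error protection [11], [12]. It measures how well one special word can be protected while ordinary messages are sent at rate $r$.

Set $\theta_0:=D_0$ and

$$\theta_k:=D_k+\sup_{0\le r\le\kappa_kC_k}\Big\{\eta_k(r)+\min\{\theta_{\pi(k)},\,d_k(r)\}\Big\}. \tag{6}$$

**Theorem 6.** *Let the links be DMCs, let $P$ satisfy (1), and let $Q$ be a product law with every $D_k$ finite. For every $\varepsilon\in[0,1)^K$,*

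$$\mathcal E(\varepsilon)=\prod_{k=1}^K[0,\theta_k].$$

*Moreover, there is a constant $c_0$, depending only on the network and the hypotheses, with the following property. For every code and every $k$ such that $\Delta:=1-\log(1-\alpha_k)\le n/e$,*

$$-\log\beta_k\le n\theta_k+c_0\sqrt{n\Delta}\,\log\frac n\Delta. \tag{7}$$

The converse is proved in Section V. Achievability (Appendix E) applies the special-message idea of [6] on every hop, so the main contribution is the matching converse.

By (7), any exponent above $\theta_k$ forces $1-\alpha_k$ to decay exponentially. At a fixed error level the remainder is $O(\sqrt n\log n)$, compared with $n^{3/4}\log n$ in [8].

Suppose that two rows of $W_k$ have infinite divergence. Placing a small mass on that pair $(T,X)$ shows that $d_k(r)=\infty$ for $r<\kappa_kC_k$. Then $\theta_k=D_k+\theta_{\pi(k)}+\eta_k(\kappa_kC_k)$, as for a noiseless link. For other channels the accumulation stops.

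**Corollary 7.** *Consider testing against independence on a line. Suppose that every hop has the same channel $W$, the same $\kappa$, and the same pair law with $I(Y_{k-1};Y_k)>0$. Let $d_{\max}:=\max_{x,t}D(W(\cdot|x)\|W(\cdot|t))$. If $d_{\max}=\infty$, then $\theta_k=k\,\eta(\kappa C)$. Otherwise $\theta_k$ is nondecreasing and converges to $\kappa d_{\max}$.*

*Proof.* The infinite case was just treated, and the case $C=0$ is trivial. In the remaining case, $\eta(r)+d(r)\le r+d(r)\le\kappa d_{\max}$, so $\theta_k\le\kappa d_{\max}$. Taking $r=0$ in (6) gives $\theta_k\ge\theta_{k-1}$.

Suppose that the limit $\theta$ is below $\kappa d_{\max}$, and let $(x,t)$ attain $d_{\max}$. Take $T=t$, and let the law of $X$ mix the point mass at $x$ with a small amount of a capacity-achieving law. This gives $r>0$ with $d(r)>\theta$. Then $\theta_k\ge\theta_{k-1}+\eta(r)$ for all $k$, which is impossible because $\eta(r)>0$. ∎

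## IV. Proof of Theorem 2

We convert a code that succeeds with constant probability into one that almost always succeeds. Each terminal rewrites a few of its samples and runs the original code on the result. The Markov condition lets it judge a rewriting from what it knows.

Moving to a nearby good sequence is the blowing-up idea used in [1], and conversions of this kind also underlie the edge-removal results of [13]. When $Q$ has zeros, however, rewriting one sample can turn a possible tuple into an impossible one, and control of the type-II error is lost. We therefore let all terminals rewrite the same small set of coordinates, and each tells its children the new values there.

### A. A Random Set of Free Coordinates

Let $\mu$ be a product law on words of length $n$. For a set $G$ of words and $S\subseteq[n]$, let $\langle G\rangle_S$ be the set of words that agree outside $S$ with some word of $G\cap\operatorname{supp}\mu$.

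Let $\nu_\delta$ be the law of the union of two independent random subsets of $[n]$. The first consists of $\lceil\delta n\rceil$ independent uniform draws. The second contains each coordinate independently with probability $\delta$. Then $\nu_\delta(|S|>3\delta n)\to0$.

**Lemma 8.** *For $\lambda,a,\zeta,\delta\in(0,1)$ there is $p>0$, independent of $n$, with the following property. If every positive marginal probability of $\mu$ is at least $\lambda$ and $\mu(G)\ge a$, then*

$$\Pr_{S\sim\nu_\delta}\big[\mu(\langle G\rangle_S)\ge1-\zeta\big]\ge p.$$

This is a variant of the coalition theorem of Kahn, Kalai and Linial [14]. What we need is that the law of $S$ does not depend on $G$. The proof is in Appendix B.

### B. Construction of Virtual Observations

Call a terminal $k\ge1$ *singular* if the law of the observations on its path under $P$ is not absolutely continuous with respect to their law under $Q$. Let $q$ be the least positive value of $Q$, and let $|\mathcal Y|:=\max_k|\mathcal Y_k|$.

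**Lemma 9.** *Let $c,\xi,\delta\in(0,1)$, let $J$ contain no singular terminal, and let $n\ge n_0(P,c,\xi,\delta)$. Suppose that, for some code of length $n$, all terminals in $J$ accept with null probability at least $c$. Then there is a code of length $n$ such that, for every link $\ell$ and every $k\in J$,*

$$N'_\ell\le N_\ell|\mathcal Y|^{\delta n}+1,\qquad \alpha'_k\le\xi,\qquad \beta'_k\le q^{-\delta n}\beta_k.$$

*Proof.* Let the root and the terminals outside $J$ always accept. This does not affect the messages. Put $\zeta:=\xi/(K+1)$.

*1) States.* A state of terminal $k$ is a pair $\omega=(m,\mathbf y^-)$, consisting of a received tuple and a sequence of its parent. Let $\mu_\omega:=P^n_{Y_k|Y_{\pi(k)}}(\cdot|\mathbf y^-)$. The root has one empty state, with $\mu_\omega=P_{Y_0}^n$.

If terminal $k$ holds $(m,\mathbf y)$, the code delivers a tuple $f_j(m,\mathbf y)$ to each child $j$. That child is then in state $\omega_j(m,\mathbf y):=(f_j(m,\mathbf y),\mathbf y)$. Working up from the leaves, define

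$$s_k(\omega):=\sum_{\mathbf y}\mu_\omega(\mathbf y)\,1\{g_k(m,\mathbf y)=\mathrm H_0\}\prod_{j:\pi(j)=k}s_j\big(\omega_j(m,\mathbf y)\big). \tag{8}$$

By (1), $s_0$ is the null probability that everyone accepts. Hence $s_0\ge c$.

*2) Good states.* Fix $S\subseteq[n]$. Again working up from the leaves, put

$$G_k^S(m):=\{\mathbf y:\ g_k(m,\mathbf y)=\mathrm H_0\text{ and }\omega_j(m,\mathbf y)\text{ is $S$-good for every child }j\}.$$

Call $\omega=(m,\mathbf y^-)$ *$S$-good* if $\mu_\omega(\langle G_k^S(m)\rangle_S)\ge1-\zeta$, where the brackets refer to $\mu_\omega$. The set $G_k^S(m)$ does not depend on $\mathbf y^-$, so terminal $k$ can compute it. By induction, enlarging $S$ preserves goodness and enlarges every $G_k^S(m)$.

*3) Choice of $S$.* Draw $S_0,\dots,S_K$ independently from $\nu_{\delta'}$, where $\delta':=\delta/(3(K+1))$. Let $S_{(k)}$ be the union of the $S_j$ over $k$ and its descendants. We claim that for each $k$ and $a\in(0,1)$ there is $p_k(a)>0$, independent of $n$ and of the code, such that

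$$s_k(\omega)\ge a\quad\Longrightarrow\quad\Pr[\omega\text{ is $S_{(k)}$-good}]\ge p_k(a). \tag{9}$$

Assume (9) for the children of $k$, and let $s_k(\omega)\ge a$. By (8), there is a set $B$ with $\mu_\omega(B)\ge a/2$ on which $g_k(m,\mathbf y)=\mathrm H_0$ and every child has $s_j(\omega_j(m,\mathbf y))\ge a/2$.

Let $S'$ be the union of the children's sets $S_{(j)}$, which are independent. Each $\mathbf y\in B$ lies in $G_k^{S'}(m)$ with probability at least $\prod_jp_j(a/2)$, an empty product being $1$. Therefore

$$\mathbb E\,\mu_\omega\big(G_k^{S'}(m)\big)\ge b:=\frac a2\prod_jp_j(a/2).$$

It follows that $\mu_\omega(G_k^{S'}(m))\ge b/2$ with probability at least $b/2$. Condition on such an $S'$ and apply Lemma 8 to the independent set $S_k$. With probability bounded below, $\mu_\omega(\langle G_k^{S'}(m)\rangle_{S_k})\ge1-\zeta$. By monotonicity, $\omega$ is then $S_{(k)}$-good. This proves (9).

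The root state is thus $S_{(0)}$-good with probability at least $p_0(c)$, whereas $\Pr[|S_{(0)}|>\delta n]\to0$. For large $n$ we may fix a set $S$ with $|S|\le\delta n$ for which the root state is $S$-good.

*4) The new code.* Terminal $k$ receives either a failure symbol, or a tuple $m$ together with the letters $(y'_{\pi(k),i})_{i\in S}$ of its parent's virtual sequence. In the second case it looks for a virtual sequence $\mathbf y'_k\in G_k^S(m)$ that equals $\mathbf Y_k$ outside $S$ and satisfies

$$P_{Y_k|Y_{\pi(k)}}(y'_{k,i}\,|\,y'_{\pi(k),i})>0\qquad\text{for all }i\in S. \tag{10}$$

The root does the same with the condition $P_{Y_0}(y'_{0,i})>0$.

If the search succeeds, the terminal accepts. It applies the original encoders to $(m,\mathbf y'_k)$ and appends $(y'_{k,i})_{i\in S}$ to each outgoing message. If the search fails, or a failure symbol was received, it rejects and sends the failure symbol on all its links. The bound on $N'_\ell$ follows.

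*5) Type-I error.* Condition on the observations of the ancestors of $k$, and suppose that all of them succeeded. The state $\omega=(m,\mathbf y'_{\pi(k)})$ is then $S$-good. The parent's virtual and real sequences agree outside $S$. By (1), the coordinates of $\mathbf Y_k$ outside $S$ therefore have the same law as under $\mu_\omega$. The search depends on $\mathbf Y_k$ only through these coordinates, and it succeeds on $\langle G_k^S(m)\rangle_S$. It thus fails with conditional probability at most $\zeta$. Summing along the path gives $\alpha'_k\le\xi$.

*6) Type-II error.* Fix $k\in J$, and let $Q_k$ be the single-letter alternative law of the observations on its path. Write a block of path observations as $(u,w)$, with $u$ on $S$ and $w$ outside $S$. Let $\mathcal D_k$ be the set of blocks on which terminal $k$ accepts in the original code.

If it accepts $(u,w)$ in the new code, the virtual sequences form a block $(u',w)\in\mathcal D_k$. By (10), every letter of $u'$ has positive null probability. Since $k$ is not singular, each such letter has $Q_k$-probability at least $q$. Choose one such $u'(w)$ for every $w$ that can lead to acceptance. Summing over these $w$,

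$$\beta'_k\le\sum_wQ_k^{\,n-|S|}(w)\le q^{-|S|}\sum_wQ_k^n(u'(w),w)\le q^{-\delta n}\beta_k.\qquad∎$$

### C. Completion of the Converse

Forwarding the first $\lceil\sqrt n\rceil$ samples along every path costs no rate. A singular terminal can then accept exactly when it sees a tuple that is impossible under $Q$, which gives $\beta_k=0$ and $\alpha_k\to0$. Hence $\mathcal R_J$ is unchanged when the singular terminals are deleted from $J$.

Let $(R,E)$ be $\varepsilon$-achievable. Let $\sigma_n(J)$ be the null probability that the set of accepting terminals is exactly $J$. Along a subsequence $\sigma_n\to\sigma$, and $\sigma$ satisfies (5).

Fix $J$ with $\sigma(J)>0$. Apply Lemma 9 to its nonsingular terminals, with $c=\sigma(J)/2$, $\xi<1/2$, and a large $n$ in the subsequence. Run the resulting code on $B$ consecutive blocks, discarding any incomplete block. Each of these terminals accepts if it accepts at least $(1-2\xi)B$ blocks. As $B\to\infty$, its type-I error vanishes, and its type-II error is at most $2^B(\beta'_k)^{(1-2\xi)B}$.

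Now let $n\to\infty$ along the subsequence, and then let $\delta,\xi\to0$. Since $\mathcal R_J$ is closed, $(R,E)\in\mathcal R_J$. So $(R,E)$ lies in the right side of (4). That set is closed, because $\sigma$ has only finitely many possible supports. ∎

## V. Proof of Theorem 6

It suffices to prove (7) for the last terminal $K$ of a line, since other branches do not affect a terminal's errors. Put $\Gamma:=\sqrt{n\Delta}\log(n/\Delta)$, so that $1\le\Delta\le\sqrt{n\Delta}\le\Gamma$. Constants in $O(\cdot)$ do not depend on $n$, $\Delta$ or the code.

### A. Construction of a Conditioned Distribution

Let $\mathbb P$ and $\mathbb Q$ be the laws of all observations, inputs and outputs under the two hypotheses. Following the change-of-measure method of [15], let $\tilde{\mathbb P}$ be $\mathbb P$ conditioned on acceptance at terminal $K$. Then $D(\tilde{\mathbb P}\|\mathbb P)\le\Delta$. By the chain rule, any two collections $A,B$ of the variables satisfy

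$$D(\tilde{\mathbb P}_{A|B}\,\|\,\mathbb P_{A|B}\,|\,\tilde{\mathbb P}_B)\le\Delta. \tag{11}$$

From here on, expectations and mutual informations are taken under $\tilde{\mathbb P}$ and its extensions.

**Lemma 10.** *Let $\mathbf A$ be a random word of length $N=O(n)$.*

*(a) If $\mu_b$ is a product law for each $b$ and $D(P_{\mathbf A|B}\|\mu_B|P_B)\le\Delta$, one can adjoin a word $\mathbf A'$ that has law $\mu_B$ given $B$ and satisfies $\mathbb E\,d_H(\mathbf A,\mathbf A')\le\sqrt{N\Delta/2}$.*

*(b) If $\mathbb E\,d_H(\mathbf A,\mathbf A')=O(\sqrt{n\Delta})$, then $|I(F;\mathbf A)-I(F;\mathbf A')|=O(\Gamma)$ for every $F$.*

*Proof.* Part (a) is Marton's transportation inequality [16], averaged over $B$ by Jensen's inequality.

For (b), let $\mathcal A$ be the alphabet and $\gamma=\sqrt{\Delta/n}$. Compare the law of $\mathbf A$ given $\mathbf A'$ with the law proportional to $\gamma^{d_H(\cdot,\mathbf A')}$. This gives

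$$H(\mathbf A|\mathbf A')\le N|\mathcal A|\gamma+\mathbb E\,d_H(\mathbf A,\mathbf A')\log(1/\gamma)=O(\Gamma).$$

Now use $I(F;\mathbf A)\le I(F;\mathbf A')+H(\mathbf A|\mathbf A')$ and symmetry. ∎

Define $F_j:=D(\tilde{\mathbb P}_{\mathbf V_j\mathbf Y_j}\|\mathbb Q_{\mathbf V_j\mathbf Y_j})$. Terminal $K$ always accepts under $\tilde{\mathbb P}$, so data processing gives $-\log\beta_K\le F_K$. Under $\mathbb Q$, the words $\mathbf V_j$ and $\mathbf Y_j$ are independent. Hence

$$F_j=D(\tilde{\mathbb P}_{\mathbf Y_j}\|Q_{Y_j}^n)+I(\mathbf V_j;\mathbf Y_j)+D(\tilde{\mathbb P}_{\mathbf V_j}\|\mathbb Q_{\mathbf V_j}). \tag{12}$$

### B. Analyses of the Three Terms

*1) The local observation.* By (11), the first term in (12) is at most $\Delta+\mathbb E\log[P^n_{Y_j}(\mathbf Y_j)/Q^n_{Y_j}(\mathbf Y_j)]$. The single-letter log-ratio is bounded on the support of $P_{Y_j}$. Coupling $\mathbf Y_j$ to an i.i.d. word by Lemma 10(a) gives

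$$D(\tilde{\mathbb P}_{\mathbf Y_j}\|Q_{Y_j}^n)\le nD_j+O(\Gamma). \tag{13}$$

In particular, $F_0\le n\theta_0+O(\Gamma)$.

*2) The description.* Fix $j\ge1$ and write $\mathbf Y,\mathbf Z,\mathbf X,\mathbf V$ for $\mathbf Y_{j-1},\mathbf Y_j,\mathbf X_j,\mathbf V_j$. Put $r_0:=I(\mathbf X;\mathbf V)/n$. Under $\mathbb P$, the law of $\mathbf V$ given $(\mathbf X,\mathbf Y)$ depends only on $\mathbf X$. So (11) gives $I(\mathbf V;\mathbf Y|\mathbf X)\le\Delta$, and therefore $I(\mathbf V;\mathbf Y)\le nr_0+\Delta$.

By (1), the law of $\mathbf Z$ given $(\mathbf V,\mathbf Y)$ under $\mathbb P$ is $P^n_{Y_j|Y_{j-1}}(\cdot|\mathbf Y)$. Use Lemma 10(a) to adjoin a word $\mathbf Z''$ with exactly this conditional law. Use it again to adjoin $\mathbf Y'\sim P^n_{Y_{j-1}}$, generated from $\mathbf Y$ alone.

Form $\mathbf Z'$ from $\mathbf Z''$ by redrawing coordinate $i$ from $P_{Y_j|Y_{j-1}}(\cdot|Y'_i)$ whenever $Y'_i\ne Y_i$. Then $(\mathbf Y',\mathbf Z')$ is i.i.d. with the null pair law, and $\mathbf V-\mathbf Y'-\mathbf Z'$ is a Markov chain. The words $\mathbf Y'$ and $\mathbf Z'$ are at expected distance $O(\sqrt{n\Delta})$ from $\mathbf Y$ and $\mathbf Z$. Lemma 10(b), inequality (3) and the Lipschitz property of $\eta_j$ now give

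$$I(\mathbf V;\mathbf Z)\le n\,\eta_j(r_0)+O(\Gamma). \tag{14}$$

*3) The evidence from upstream.* We bound the last term of (12) in two ways. The law of $\mathbf V$ given $(\mathbf V_{j-1},\mathbf Y_{j-1})$ is the same under both hypotheses. Data processing, the chain rule and (11) give

$$D(\tilde{\mathbb P}_{\mathbf V}\|\mathbb Q_{\mathbf V})\le F_{j-1}+\Delta. \tag{15}$$

For the second bound, write $W_{\mathbf x}$ for the output law of an input word $\mathbf x$. Since $\mathbb Q_{\mathbf V}$ is a mixture of these laws, convexity provides a word $\mathbf t$ with

$$D(\tilde{\mathbb P}_{\mathbf V}\|\mathbb Q_{\mathbf V})\le D(\tilde{\mathbb P}_{\mathbf V}\|W_{\mathbf t}).$$

Let $(T,X)$ be the letters of $(\mathbf t,\mathbf X)$ at an independent uniform position, and let $V$ be the output of $W_j$ for input $X$. Put $\bar D:=\mathbb E\,D(W_j(\cdot|X)\|W_j(\cdot|T))$.

By Lemma 10(a), adjoin a word $\mathbf V'$ close to $\mathbf V$ that has law $W_{\mathbf X}$ given $\mathbf X$. Memorylessness and concavity of mutual information give $I(\mathbf X;\mathbf V')\le n_jI(X;V|T)$. By Lemma 10(b), the rate $r:=\min\{r_0,\kappa_jI(X;V|T)\}$ therefore satisfies

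$$r\le r_0\le r+O(\Gamma/n). \tag{16}$$

We claim that

$$D(\tilde{\mathbb P}_{\mathbf V}\|\mathbb Q_{\mathbf V})\le n\,d_j(r)+O(\Gamma). \tag{17}$$

If $\bar D=\infty$, then $d_j(r)=\infty$ and there is nothing to prove. Otherwise, almost surely $W_j(v|t_i)>0$ whenever $W_j(v|X_i)>0$. The terms $\log[W_j(v|X_i)/W_j(v|t_i)]$ are then uniformly bounded, both at $v=V_i$ and at $v=V'_i$. Replacing $\mathbf V$ by $\mathbf V'$ in the expectation below, we obtain

$$\begin{aligned}D(\tilde{\mathbb P}_{\mathbf V}\|W_{\mathbf t})&=D(\tilde{\mathbb P}_{\mathbf V|\mathbf X}\|W_{\mathbf X}|\tilde{\mathbb P}_{\mathbf X})+\mathbb E\log\frac{W_{\mathbf X}(\mathbf V)}{W_{\mathbf t}(\mathbf V)}-nr_0\\&\le\Delta+n\kappa_j\bar D-nr+O(\Gamma).\end{aligned}$$

The pair $(T,X)$ is admissible in the definition of $d_j(r)$, so (17) follows.

### C. Completion of the Converse

Combining (12)–(17), there is $r\in[0,\kappa_jC_j]$ with

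$$F_j\le nD_j+n\,\eta_j(r)+\min\{F_{j-1},\,n\,d_j(r)\}+O(\Gamma).$$

Induction on $j$ and (6) give $F_K\le n\theta_K+O(\Gamma)$, which proves (7). If $\limsup_n\alpha_K<1$, then $\Delta$ is eventually bounded, and the exponent is at most $\theta_K$. ∎

## VI. Discussion and Future Work

For a Markov null and noiseless links, the strong converse does not depend on the form of the alternative. Larger type-I error levels help only by letting the root choose which terminals to serve. For noisy links and product alternatives, capacity alone does not describe a link. The relevant object is its whole tradeoff $d_k(r)$ between rate and protection.

We have not settled the strong converse for nulls that violate (1). In that case a relay cannot evaluate (8), because the chance of later acceptance depends on upstream samples that it has not seen. The case $Y_2=Y_0$ is a two-round interactive test, and Katz, Piantanida and Debbah [17, Remark 3] conjectured that the strong converse fails for interactive testing. Two further questions remain: whether Proposition 5 holds when $Q$ has zeros, and what replaces (6) for alternatives that are not products.

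## Appendix

### A. Achievability Proof of Theorem 2

We multiplex codes as in [3], [8] and [18]. Let $\sigma$ satisfy (5), and let $(R,E)$ lie in $\mathcal R_J$ for every $J$ in its support. Fix $\gamma>0$. For each such $J$, take codes whose rates and exponents are within $\gamma$ of $(R,E)$ and whose type-I errors vanish on $J$.

Since $Y_0$ is not constant, the atoms of $P_{Y_0}^n$ tend to zero. We can therefore partition $\mathcal Y_0^n$ into sets $\mathcal B_J$, indexed by the support of $\sigma$, with $P^n_{Y_0}(\mathcal B_J)\to\sigma(J)$. When $\mathbf Y_0\in\mathcal B_J$, the label $J$ is forwarded on every link, all terminals use the code for $J$, and those outside $J$ reject.

The label costs no rate. The type-II error at $k$ is at most the sum of the type-II errors of the codes with $J\ni k$. Also, $\alpha_k\le\sum_{J\not\ni k}\sigma(J)+o(1)$. Letting $\gamma\to0$ completes the proof. ∎

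### B. Proof of Lemma 8

Restrict each coordinate to its support. For a set $F$ with indicator $f$, let $L_if:=f-\mathbb E_if$, where $\mathbb E_i$ averages coordinate $i$. Put $\mathrm{Inf}_i(F):=\mathbb E(L_if)^2=\mathbb E[(\mathbb E_if)(1-\mathbb E_if)]$. Then

$$\mu(\langle F\rangle_{\{i\}})-\mu(F)=\mathbb E\big[(1-\mathbb E_if)\,1\{\mathbb E_if>0\}\big]\ge\mathrm{Inf}_i(F). \tag{18}$$

Set $M:=2/\delta$. We first show, by the argument of [14], that there is $\tau=\tau(\lambda,a,\zeta,\delta)>0$ such that

$$a\le\mu(F)\le1-\zeta\ \text{ and }\ \max_i\mathrm{Inf}_i(F)<\tau\quad\Longrightarrow\quad\sum_i\mathrm{Inf}_i(F)\ge M. \tag{19}$$

Let $g^{\le d}$ be the part of $g$ of degree at most $d$ in its orthogonal (Efron–Stein) decomposition. Hypercontractivity [19, Ch. 10] provides $b=b(\lambda)$ such that $\|h\|_4^2\le b^d\|h\|_2^2$ for every $h$ of degree at most $d$. By Hölder's inequality, $\|g^{\le d}\|_2^2\le b^d\|g\|_{4/3}^2$.

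The function $L_if$ is bounded by $1$ and is nonzero with probability at most $\mathrm{Inf}_i(F)/\lambda^2$. Hence $\|L_if\|^2_{4/3}\le\lambda^{-3}\mathrm{Inf}_i(F)^{3/2}$. If the premise of (19) held and its conclusion failed, we would have

$$a\zeta\le\operatorname{Var}f\le\sum_i\|(L_if)^{\le d}\|_2^2+\frac1d\sum_i\mathrm{Inf}_i(F)\le b^d\lambda^{-3}\sqrt\tau\,M+\frac Md.$$

This is false for $d=\lceil4M/(a\zeta)\rceil$ and small enough $\tau$, which proves (19).

Now start from $F=G$ and perform $\lceil\delta n\rceil$ rounds, each with two steps.

1. While some $i$ has $\mathrm{Inf}_i(F)\ge\tau$, replace $F$ by $\langle F\rangle_{\{i\}}$ and add $i$ to a list $\Lambda$.
2. Replace $F$ by $\langle F\rangle_{\{i\}}$, where $i$ is the next uniform draw in the definition of $\nu_\delta$.

The measure of $F$ never decreases, so (18) gives $|\Lambda|\le1/\tau$.

Let $\varphi$ be the probability that the final measure is below $1-\zeta$. In every round, the premise of (19) holds after step 1 with probability at least $\varphi$. When it holds, step 2 increases the measure by at least $M/n$ in conditional expectation. The total increase is at most $1$, so $\delta M\varphi\le1$ and $\varphi\le1/2$.

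The second random subset in $\nu_\delta$ is independent of this process. It contains $\Lambda$ with conditional probability at least $\delta^{1/\tau}$, and in that event $\langle G\rangle_S$ contains the final $F$. We may take $p=\delta^{1/\tau}/2$. ∎

### C. Proof of Proposition 4

Let $Y_0=(A,B)$ be two independent uniform bits under both hypotheses. Under $P$, let $Y_1=A$ and let $Y_2$ be an independent uniform bit. Under $Q$, let $Y_1$ be an independent uniform bit, and let $Y_2$ be $B$ flipped independently with probability $p\in(0,1/2)$.

At rates $\log2$, sending $\mathbf A$ achieves $E_1=\log2$. Sending $\mathbf B$ over both hops achieves $E_2=D(\mathrm{Bern}(1/2)\|\mathrm{Bern}(p))$, which exceeds $L$ for small $p$. By Corollary 3, both exponents are achievable together when $\varepsilon_1+\varepsilon_2\ge1$.

Now suppose that both type-I errors vanish, and let $M$ be the first message. Each exponent is at most the normalized divergence between the two laws of the data at that terminal, up to $o(1)$. At the relay this divergence is $I(M;\mathbf A)$. Hence

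$$H(M|\mathbf A)\le n(R_1-E_1)+o(n).$$

The receiver's data are a function of $(M,\mathbf A,\mathbf Y_1,\mathbf Y_2)$. Its divergence is therefore at most $n\log2+\mathbb E\,D(u\|\nu)$, where $u$ is uniform on $\{0,1\}^n$ and $\nu$ is the alternative law of $\mathbf Y_2$ given $(M,\mathbf A)$.

The function $\log\nu$ is Lipschitz in Hamming distance with constant $c_p=\log\frac{1-p}p$. As in [20], Marton's inequality gives

$$D(u\|\nu)\le D(u\|\nu)+D(\nu\|u)=\mathbb E_\nu\log\nu-\mathbb E_u\log\nu\le c_p\sqrt{nD(\nu\|u)/2}.$$

Also, $\mathbb E\,D(\nu\|u)=I_Q(M;\mathbf Y_2|\mathbf A)\le H(M|\mathbf A)$. Thus $E_2\le\log2+c_p\sqrt{(R_1-E_1)/2}$ throughout $\mathcal R(0)$. Corollary 3 extends this bound to $\varepsilon_1+\varepsilon_2<1$. ∎

### D. Proof of Proposition 5

Use the states and the values (8). Fix $\delta>0$, and suppose that $s_0\ge c:=e^{-\delta^2n}$ for infinitely many $n$. For a terminal $k$ of depth $h$, let

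$$G_k(m):=\{\mathbf y:\ g_k(m,\mathbf y)=\mathrm H_0,\ s_j(\omega_j(m,\mathbf y))\ge2^{-h-1}c\text{ for every child }j\}.$$

If $s_k(\omega)\ge2^{-h}c$, then $\mu_\omega(G_k(m))\ge2^{-h-1}c$.

Let terminal $k$ replace $\mathbf Y_k$ by a word of $G_k(m)$ within distance $(h+1)\delta n$, accept, and run the original encoders. If there is no such word, or if it received a failure symbol, it rejects and forwards a failure symbol.

The parent changed at most $h\delta n$ letters. Under the null, $\mathbf Y_k$ can therefore be coupled within that distance to a sample from $\mu_\omega$. The blowing-up lemma [16] states that a sample from a product law lies farther than $\delta n$ from a set of measure $a$ with probability at most

$$\exp\Big\{-2n\Big(\delta-\sqrt{\tfrac1{2n}\log\tfrac1a}\Big)^2\Big\},$$

provided the inner difference is positive. Here $\log(1/a)\le\delta^2n+O(1)$, so all type-I errors vanish.

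Acceptance at $k\in J$ places the path observations within $(K+1)^2\delta n$ coordinates of the original acceptance region. Since $Q$ has full support, this multiplies $\beta_k$ by at most $e^{n\psi(\delta)}$, where $\psi(\delta)\to0$ as $\delta\to0$. The repetition argument of Section IV-C then puts $(R,(E-\psi(\delta))^+)$ in $\mathcal R_J$. This is false for small $\delta$, because $\mathcal R_J$ is closed. Take $\gamma=\delta^2$ for such a $\delta$. ∎

### E. Achievability Proof of Theorem 6

Fix $\gamma>0$. Say that the root accepts if $P_{Y_0}^n(\mathbf Y_0)\ge e^{n(\theta_0-\gamma)}Q^n_{Y_0}(\mathbf Y_0)$. Then $\alpha_0\to0$ and $\beta_0\le e^{-n(\theta_0-\gamma)}$.

For the link into $k$, choose a rate $r$, a law $P_{TX}$ with $\kappa_kI(X;V|T)\ge r$, and a finite number

$$b\le\kappa_k\,\mathbb E\,D\big(W_k(\cdot|X)\,\|\,W_k(\cdot|T)\big).$$

If $r>0$, choose $P_{U|Y_{\pi(k)}}$ and $r'$ with $I(U;Y_{\pi(k)})<r'<r$. If $r=0$, take $U$ constant and $r'=0$.

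Draw a warning word $\mathbf t$ i.i.d. from $P_T$. For $m\le\lceil e^{nr'}\rceil$, independently draw $\mathbf u(m)$ i.i.d. from $P_U$, and draw $\mathbf x(m)$ letter by letter from $P_{X|T}(\cdot|t_i)$.

The parent computes from $\mathbf Y_{\pi(k)}$ an index $m$ for which $\mathbf u(m)$ is jointly typical with it, using $m=1$ if there is none. It sends $\mathbf x(m)$ if it has accepted, and $\mathbf t$ otherwise. Terminal $k$ decodes an index $\hat m$ and accepts if and only if

$$W_{\mathbf x(\hat m)}(\mathbf V_k)\ge e^{n(b-\gamma)}\,W_{\mathbf t}(\mathbf V_k) \tag{20}$$

and

$$P^n_{Y_k|U}(\mathbf Y_k|\mathbf u(\hat m))\ge e^{n(I(U;Y_k)+D_k-\gamma)}\,Q^n_{Y_k}(\mathbf Y_k). \tag{21}$$

Under the null, suppose first that the parent always sends $\mathbf x(m)$. By the covering and packing lemmas [21], encoding and decoding succeed with probability tending to one. By the law of large numbers and (1), so do (20) and (21), for a small enough typicality parameter. Fix codebooks with these properties. In the actual scheme we then have $\alpha_k\le\alpha_{\pi(k)}+o(1)$.

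Under the alternative, the parent accepts with probability $\beta_{\pi(k)}$. If it sends $\mathbf t$, each index satisfies (20) with probability at most $e^{-n(b-\gamma)}$. Since $\mathbf Y_k$ is independent of $\mathbf V_k$, condition (21) has conditional probability at most $e^{-n(I(U;Y_k)+D_k-\gamma)}$ given $\mathbf V_k$. For every choice of codebooks and all large $n$,

$$\beta_k\le\big(\beta_{\pi(k)}+e^{-n(b-r-\gamma)}\big)\,e^{-n(I(U;Y_k)+D_k-\gamma)}.$$

Choose the parameters of every link to approach the supremum in (6), and let $\gamma\to0$. Induction from the root shows that all the $\theta_k$ are approached simultaneously, with vanishing type-I errors. ∎
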